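# The Pooling Number of Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic service that knows the state of a road network can sometimes lower the total travel time by leaving drivers uncertain. We ask how many states a single public signal must leave possible. We study non-atomic congestion games with affine costs and state-dependent offsets. The *pooling number* of a network is the least $k$ such that every instance on it has an optimal signaling scheme whose posteriors are each supported on at most $k$ states. Pooling number one means that full information is always optimal.

We determine the pooling number of every congestion game in this model from the faces of its load polytope. For a single-commodity network, it is one plus the largest number of independent cycles that can be created by simultaneously reversible edges. For parallel edges with $r$ commodities it is at most $r$, and for one commodity on a connected matroid it equals the rank. Given a bound $k$ on the pooling number and an input of length $N$ with arbitrarily many states, we compute an optimal scheme for parallel edges in time $N^{O(k)}$, and a $(1+\varepsilon)$-approximate scheme for single-commodity networks in time $(N/\varepsilon)^{O(k)}$. Under the Exponential Time Hypothesis, neither exponent can be reduced to $o(k)$.

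## 1 Introduction

Navigation services know more about accidents, weather and road works than the drivers they advise. Because drivers choose their routes selfishly, passing on all of this knowledge may increase the total travel time. A service that cares about this total therefore has to decide what to disclose.

Griesbach, Hoefer, Klimm and Koglin (2022) study this decision when costs are affine and a random state of nature determines their offsets. A principal observes the state and sends a public signal. The agents then form a Wardrop equilibrium under their posterior belief. For a single commodity, they prove that the series-parallel networks are exactly those on which announcing the state is always optimal.

On other networks, the principal may have to *pool* several states into one signal. The characterization does not say how many. An announcement such as "the accident is on one of these two roads" is close to full disclosure. An announcement that is consistent with a thousand scenarios is not. This leads to the question of this paper.

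> *Given a network, how many states may an optimal signal have to pool?*

We call the answer the *pooling number* of the network. It differs from the number of signals, which can be as large as the number of states even under full information.

### 1.1 Our Contribution

All our results concern public signals in non-atomic games with costs $c_e^\theta(x)=a_ex+b_e^\theta$, where $a_e>0$ and $b_e^\theta\ge 0$.

We first determine the pooling number $\kappa$ for arbitrary strategy sets and any number of commodities (Theorem 1). It is one plus the largest difference in dimension between two faces of the load polytope that form a *reversible pair*. We then turn this into combinatorial formulas.

For a single commodity, call an acyclic union of $s$–$t$ paths a *route system*, and let $\operatorname{cyc}$ denote the number of independent undirected cycles. Theorem 2 states that
$$\kappa(G)=1+\max\{\operatorname{cyc}(H)-\operatorname{cyc}(F)\}.$$
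The maximum ranges over route systems $F\subseteq H\subseteq G$ such that $H$ can be reoriented into a route system in which all edges of $H\setminus F$ are reversed. Computing this number is NP-hard (Corollary 1).

Theorem 3 gives a formula for matroid games. For parallel edges with $r$ commodities it yields the tight bound $\kappa\le r$, however many edges and states there are. For one commodity on a connected matroid, $\kappa$ is the rank.

Finally, we show that the pooling number governs the running time of optimal signaling in two classes of games. Given a bound $k\ge\kappa$, we solve parallel edges exactly in time $N^{O(k)}$ (Theorem 4). In particular, a constant number of commodities suffices for polynomial time. The algorithm of Griesbach et al. (2022) also needs a constant number of states, and its bound on the number of supports has exponent $2|\Theta|+2^r-1$. For single-commodity networks with bounded pooling number we obtain an FPTAS (Theorem 5). Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor (Theorem 6).

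### 1.2 Related Work

**General Bayesian Persuasion.** Kamenica and Gentzkow (2011) describe signaling as a convex decomposition of the prior. Lipnowski and Mathevet (2017) reduce it to finitely many extreme posteriors. The closest precedent for our question is the theory of *pairwise* signals of Rayo and Segal (2010) and Kolotilin, Corrao and Wolitzky (2023). The latter show that two states per signal suffice when a single receiver has single-peaked preferences over a one-dimensional action. In our setting, counting the dimensions of the action gives the bound $m$ for one commodity on $m$ parallel edges, whereas the true value is one.

**Bayesian Persuasion in Congestion Games.** Bhaskar et al. (2016) show that approximating our problem within a factor below $4/3$ is NP-hard, even for one commodity. The factor $4/3$ follows from the price of anarchy (Roughgarden and Tardos 2002). From Griesbach et al. (2022) we take piecewise linearity, the linear program for prescribed supports, and the decomposition of beliefs by offset orderings. Griesbach et al. (2024) treat uncertain demand and give an FPTAS for two states. Zhou, Nguyen and Xu (2022) solve atomic singleton games with many states and a constant number of resources.

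**Braess' Paradox and Sensitivity.** Edges that can be traversed in both directions underlie the work of Duffin (1965) on electrical networks and of Milchtaich (2006) on Braess' paradox. Route systems are also known as bipolar orientations (de Fraysseix, Ossona de Mendez and Rosenstiehl 1995). Fujishige et al. (2017) show that matroid games are immune to Braess' paradox. Our upper bound follows an idea from optimization with complementarity constraints: perturb the data into general position and then read off signed multipliers (Scheel and Scholtes 2000, Scholtes and Stöhr 2001). We prove what we need directly.

## 2 Model and Preliminaries

A *structure* consists of a set $E$ of $m$ resources and $r$ commodities. Commodity $i$ has a demand $d_i>0$ and a non-empty strategy set $\mathcal S_i\subseteq 2^E$. The feasible loads form the *load polytope*
$$P=\sum_{i=1}^r d_i\operatorname{conv}\{\chi_S:S\in\mathcal S_i\}\subseteq\mathbb R^E_{\ge0}.$$
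In a *single-commodity network*, the strategies are the simple $s$–$t$ paths of a directed multigraph, where $s\ne t$. In a game on *parallel edges*, commodity $i$ chooses one edge from a set $S_i\subseteq E$.

For a polytope $H$ and a vector $w$, let $H^w$ be the face of $H$ that minimizes $w\cdot x$. All faces are non-empty, and $H$ is a face of itself. We write $\operatorname{lin}H$ for the linear space parallel to the affine hull of $H$.

Fix slopes $a\in\mathbb R^E_{>0}$ and let $A=\operatorname{diag}(a)$. For offsets $b\in\mathbb R^E$, the Wardrop equilibrium $x(b)$ is the minimizer of $\frac12x\cdot Ax+b\cdot x$ over $P$. It is continuous in $b$, and it is the unique point with $x\in P^{Ax+b}$. Its resource costs and total cost are
$$c(b)=Ax(b)+b,\qquad C(b)=c(b)\cdot x(b).$$

An *instance* on a structure specifies the slopes, a finite set $\Theta$ of states, offsets $b^\theta\in\mathbb R^E_{\ge0}$, and a prior $\mu^*\in\Delta(\Theta)$. For a belief $\mu$, put $b(\mu)=\sum_\theta\mu_\theta b^\theta$ and $C(\mu)=C(b(\mu))$. A *signaling scheme* is a finite convex decomposition $\mu^*=\sum_\sigma\varphi_\sigma\mu_\sigma$ into posteriors. Its cost is $\sum_\sigma\varphi_\sigma C(\mu_\sigma)$, which the principal minimizes.

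**Definition 1 (Pooling number).** A scheme is *$k$-pooling* if each of its posteriors is supported on at most $k$ states. The *pooling number* $\kappa$ of a structure is the least $k$ such that every instance on it has an optimal scheme that is $k$-pooling.

The following example shows that pooling one state too few can forfeit almost all of the benefit of signaling.

**Example 1.** Let $G_k$ be the Braess network with $k$ parallel bridges and unit demand. Fix $\eta\in(0,1]$. The edges $(s,u)$ and $(w,t)$ cost $x$. The edges $(s,w)$ and $(u,t)$ cost $1+\eta x$. The $j$th bridge from $u$ to $w$ costs $\beta_j+\eta x$, where $\beta_j\ge 0$. Put $\beta=\min_j\beta_j$.

Let $y$ be the total flow on the bridges, and let $\lambda\in[\beta,\beta+\eta]$ be the least cost of a bridge. By symmetry, each outer path costs $1+(1+y)/2+\eta(1-y)/2$. The cheapest path through a bridge costs $1+y+\lambda$.

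If $\beta\ge1$, then $y=0$ and $C=(3+\eta)/2$. If $\beta\le1/2$, then neither $y=0$ nor $y=1$ is an equilibrium. Equating the path costs gives $C=2+\eta(1-y)-\lambda$, so
$$|C-(2-\beta)|\le\eta\qquad\text{for }0\le\beta\le 1/2.\tag{1}$$

Now take states $0,1,\dots,k$ and $\delta\in(0,1)$. State $0$ has probability $1-\delta$, and all its bridge offsets are zero. State $j\ge1$ has probability $\delta/k$, and its only non-zero bridge offset is $\beta_j=k/\delta$. Under the prior, $\beta=1$, so revealing nothing costs $(3+\eta)/2$.

In a $k$-pooling scheme, every posterior that contains state $0$ misses some state $j\ge1$, and hence has $\beta=0$. Such a scheme costs at least $(1-\delta)(2-\eta)$. As $\delta,\eta\to0$, the ratio of these two values tends to $4/3$, the full price of anarchy. ∎

## 3 Structural Properties

We begin with a short proof of piecewise linearity, which Griesbach et al. (2022) established for networks.

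**Lemma 1.** *For a face $F$ of $P$, let $p_F$ minimize $p\cdot Ap$ over the affine hull of $F$. The polyhedra $R_F=\{c-Ax: x\in F,\ F\subseteq P^c\}$ cover $\mathbb R^E$, and*
$$C(b)=p_F\cdot Ap_F+p_F\cdot b\qquad\text{for all }b\in R_F.$$

*Proof.* If $F$ is the smallest face containing $x(b)$, then $b\in R_F$. Now let $b=c-Ax$ with $x\in F\subseteq P^c$. Then $x=x(b)$, and $c$ is constant on the affine hull of $F$. Hence $C(b)=c\cdot p_F=x\cdot Ap_F+b\cdot p_F$. Since $Ap_F\perp\operatorname{lin}F$, we have $x\cdot Ap_F=p_F\cdot Ap_F$. □

An equilibrium $x$ with costs $c$ determines two faces. The smallest face $F$ containing $x$ describes the strategies that are used. The face $H=P^c$ describes the strategies that are cheapest.

**Definition 2 (Reversible pair).** Let $F\subseteq H$ be faces of $P$, let $x\in\operatorname{relint}F$, and fix slopes. A vector $q\in\mathbb R^E$ is a *witness* if
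$$H^{Aq}=F\qquad\text{and}\qquad x+\varepsilon(x-q)\in\operatorname{relint}H\ \text{ for some }\varepsilon>0.$$
The pair $(F,H)$ is *reversible* if $H=P^w$ for some $w\in\mathbb R^E_{>0}$, and a witness exists for some choice of $x$ and of the slopes.

In a network, a witness will be a signed flow that runs backwards on the edges that are cheapest but unused.

For faces $F\subseteq H$, define
$$W=W_{F,H}=(\operatorname{lin}H)^\perp+A\operatorname{lin}F.$$
We record two properties of this space.

- **(W1)** If $y'\in\operatorname{lin}H$ and $Ay'\in W$, then $y'\in\operatorname{lin}F$.
- **(W2)** If $g\in W$ and $g\perp\operatorname{lin}F$, then $g\perp\operatorname{lin}H$.

To see them, write the given element of $W$ as $n+Ay$ with $n\perp\operatorname{lin}H$ and $y\in\operatorname{lin}F$. In (W1) we get $(y'-y)\cdot A(y'-y)=(y'-y)\cdot n=0$, so $y'=y$. In (W2) we get $0=g\cdot y=y\cdot Ay$, so $g=n$. The first computation with $y'=0$ also shows that the sum is direct. Thus $W$ has codimension $\dim H-\dim F$.

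The next lemma says that $C$ is locally affine along $W$, and that witnesses are the slopes of affine functions supporting $C$ strictly in all other directions.

**Lemma 2.** *Let $F\subseteq H=P^c$ be faces, let $x\in\operatorname{relint}F$, and put $b=c-Ax$.*

1. *There is a linear function $\lambda$ on $W$ such that $C(b+h+\omega)=C(b+h)+\lambda(\omega)$ for all sufficiently small $h\in\mathbb R^E$ and $\omega\in W$.*
2. *For $q\in\mathbb R^E$, let $\psi(h)=C(b+h)-C(b)-q\cdot h$. Then $q$ is a witness if and only if, for all sufficiently small $h$, we have $\psi(h)\ge0$ with equality exactly when $h\in W$.*

*Proof.* We use two elementary facts. First, $P^{c'}=H^{c'}$ whenever $c'$ is close to $c$. Second, let $x'\in P$ be close to $x$ and let $y\in\operatorname{lin}F$ be small. Then every face containing $x'$ contains both $F$ and $x'+y$. Indeed, the inequalities defining $P$ that are tight at $x$ are constant along $\operatorname{lin}F$, and the others are slack near $x$.

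For small $h$, write $x'=x(b+h)$ and $c'=c(b+h)$. By continuity,
$$F\subseteq P^{c'}\subseteq H,\qquad\text{and hence}\qquad C(b+h)=c'\cdot x.$$

For the first claim, let $\omega=n-Ay$ with small $n\perp\operatorname{lin}H$ and $y\in\operatorname{lin}F$. Then $P^{c'+n}=H^{c'}=P^{c'}$, and this face contains $x'+y$. So $x'+y$ is the equilibrium for $b+h+\omega$, with resource costs $c'+n$. Its total cost is $(c'+n)\cdot x$, and we may take $\lambda(\omega)=n\cdot x$.

For the second claim, substitute $h=(c'-c)-A(x'-x)$ to obtain
$$\psi(h)=(c'-c)\cdot(x-q)+Aq\cdot(x'-x).\tag{2}$$

Suppose that $q$ is a witness, with $z=x+\varepsilon(x-q)\in\operatorname{relint}H$. Since $c$ is constant on $H$, the first term of (2) equals $c'\cdot(z-x)/\varepsilon$. It is non-negative because $x\in P^{c'}$, and it vanishes exactly when $c'-c\perp\operatorname{lin}H$. The second term is non-negative because $x'\in H$ and $x\in H^{Aq}$, and it vanishes exactly when $x'\in F$. If both terms vanish, then $h\in W$. If $h\in W$, both vanish by the proof of the first claim.

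Conversely, suppose that $\psi$ has the stated property. We apply (2) to two kinds of perturbation, with $\delta>0$ small.

*Moving the flow.* For $z\in H$, take $h=-\delta A(z-x)$. Then $x'=x+\delta(z-x)$ and $c'=c$. Thus $Aq\cdot(z-x)\ge0$. By (W1), equality holds exactly when $z\in F$. Hence $H^{Aq}=F$.

*Moving the costs.* For $g$ with $x\in H^g$, take $h=\delta g$. Then $x'=x$ and $c'=c+\delta g$. Thus $g\cdot(x-q)\ge0$. Since $g\perp\operatorname{lin}F$, (W2) shows that equality holds exactly when $g\perp\operatorname{lin}H$. Taking all $g\perp\operatorname{lin}H$ gives $x-q\in\operatorname{lin}H$. Taking the inner normals of the facets of $H$ through $x$ then gives $x+\varepsilon(x-q)\in\operatorname{relint}H$ for small $\varepsilon$. □

We obtain the main result of this section.

**Theorem 1.** *Every structure has pooling number*
$$\kappa=1+\max\{\dim H-\dim F:(F,H)\text{ is a reversible pair}\}.$$
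*Moreover, it has an instance with $\kappa$ equally likely states in which every optimal scheme reveals nothing.*

*Proof.* **Lower bound.** Let $(F,H)$ be reversible, with $w$, $x$, $A$ and $q$ as in Definition 2. Put $k=\dim H-\dim F$. Choose a large multiple $c$ of $w$ such that $b=c-Ax$ is strictly positive.

Let $L$ be a complement of $W$, so that $\dim L=k$. Choose short, affinely independent vectors $h_0,\dots,h_k\in L$ with sum zero. Take $k+1$ equally likely states with offsets $b+h_j$. Since the posteriors average to the prior, every scheme has cost
$$C(b)+\sum_\sigma\varphi_\sigma\,\psi\big(b(\mu_\sigma)-b\big).$$
By Lemma 2, each value of $\psi$ here is non-negative and vanishes only if $b(\mu_\sigma)=b$. By affine independence, this means $\mu_\sigma=\mu^*$. So every optimal scheme reveals nothing, and $\kappa\ge k+1$.

**Upper bound for generic offsets.** Fix the slopes, the states and the prior, and choose a point $x_F$ in each face $F$. Call the offsets *generic* if they are strictly positive and the following holds for all faces $F\subseteq H$: any at most $\dim H-\dim F$ of the vectors $b^\theta+Ax_F$ are linearly independent modulo $W_{F,H}$. Each independence condition fails only on a proper algebraic subset. Hence generic offsets are dense among all non-negative offsets.

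Assume that the offsets are generic. By Lemma 1, the set
$$K=\operatorname{conv}\{(\mu,y):\mu\in\Delta(\Theta),\ y\ge C(\mu)\}$$
is a polyhedron whose vertices lie on the graph of $C$. Its lowest point above $\mu^*$ is a convex combination of at most $|\Theta|+1$ vertices. This combination is an optimal scheme.

Let $(\mu,C(\mu))$ be a vertex of $K$, and let $T$ be the support of $\mu$. There is an affine function $\ell$ with $\ell\le C$ on $\Delta(\Theta)$ and equality only at $\mu$. Put $b=b(\mu)$, $x=x(b)$ and $c=c(b)$, and note that $c$ is strictly positive. Let $F$ be the smallest face containing $x$, let $H=P^c$, and put $k=\dim H-\dim F$. We show that $|T|=k+1$ and that $(F,H)$ is reversible.

We have
$$\sum_{\theta\in T}\mu_\theta(b^\theta+Ax_F)=c-A(x-x_F)\in W.$$
This is a linear dependence modulo $W$, so genericity gives $|T|\ge k+1$.

Let $Z$ be the space of vectors $\zeta\in\mathbb R^T$ with coordinate sum zero, and put $M\zeta=\sum_{\theta\in T}\zeta_\theta b^\theta$. Suppose that $M\zeta\in W$ for some $\zeta\ne0$. By Lemma 2(1), $C-\ell$ is affine on a short segment centered at $\mu$ in direction $\zeta$. This is impossible, because $C-\ell$ has a strict minimum at $\mu$. Hence $M$ embeds $Z$ into the $k$-dimensional space $\mathbb R^E/W$. It follows that
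$$|T|=k+1\qquad\text{and}\qquad\mathbb R^E=MZ\oplus W.$$

We can therefore define $q\in\mathbb R^E$ by
$$q\cdot(M\zeta+\omega)=\ell(\mu+\zeta)-\ell(\mu)+\lambda(\omega)\qquad(\zeta\in Z,\ \omega\in W).$$
For small $\zeta$ and $\omega$, Lemma 2(1) gives
$$\psi(M\zeta+\omega)=C(\mu+\zeta)-\ell(\mu+\zeta).$$
This is non-negative and vanishes exactly when $\zeta=0$. By Lemma 2(2), $q$ is a witness. Thus every posterior of our optimal scheme obeys the claimed bound.

**Arbitrary offsets.** Approximate the offsets by generic ones and take the optimal schemes just constructed. They have at most $|\Theta|+1$ signals, so their weights and posteriors converge along a subsequence. The limit is a decomposition of $\mu^*$, and the bound on the support sizes survives in the limit. By continuity of $C$, the limit costs no more than any fixed scheme. □

## 4 Single-Commodity Networks

Let $G$ be a single-commodity network with demand $d$. It may contain directed cycles. A *route system* is a non-empty acyclic digraph that is a union of directed $s$–$t$ paths. For a route system $H$, let
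$$\operatorname{cyc}(H)=|E(H)|-|V(H)|+1.$$
For route systems $F\subseteq H$, we say that $H\setminus F$ *can be reversed* if reversing all edges of $H\setminus F$, and possibly some edges of $F$, turns $H$ into a route system.

**Theorem 2.** *For every single-commodity network $G$ and every demand $d>0$,*
$$\kappa(G)=1+\max\{\operatorname{cyc}(H)-\operatorname{cyc}(F)\},$$
*where the maximum ranges over all route systems $F\subseteq H\subseteq G$ such that $H\setminus F$ can be reversed.*

*Proof.* For a route system $H\subseteq G$, let $P(H)$ be the set of non-negative $s$–$t$ flows of value $d$ supported on $H$. Its relative interior consists of the flows that are positive on all of $H$. Its dimension is $\operatorname{cyc}(H)$, and its faces are the sets $P(F)$ for route systems $F\subseteq H$.

The sets $P(H)$ are exactly the faces of $P$ that minimize a strictly positive vector. Indeed, the shortest $s$–$t$ paths for positive lengths form a route system. Conversely, number the vertices of a route system $H$ topologically, give each of its edges the difference of its endpoint numbers as length, and make all other edges very long.

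By Theorem 1, it remains to show that $(P(F),P(H))$ has a witness for some slopes if and only if $H\setminus F$ can be reversed.

Let $q$ be a witness, with $z=x+\varepsilon(x-q)\in\operatorname{relint}P(H)$. Then $q$ is a signed $s$–$t$ flow of value $d$ supported on $H$. On $H\setminus F$ we have $q_e=-z_e/\varepsilon<0$. Let $\pi_u$ be the distance from $s$ to $u$ in the acyclic graph $H$ with lengths $a_eq_e$. Then
$$\pi_v-\pi_u\le a_eq_e\qquad\text{for all }e=(u,v)\in H.$$
Since $P(H)^{Aq}=P(F)$, every edge of $F$ lies on a shortest $s$–$t$ path, so equality holds on $F$. On $H\setminus F$ the right-hand side is negative. Hence $\pi_v-\pi_u$ has the same sign as $q_e$ on every edge of $H$.

Obtain $H'$ by reversing the edges with $q_e<0$. Along an edge of $H'$, the value of $\pi$ increases strictly unless $q_e=0$. In that case $\pi$ stays constant and the edge has kept its direction. A directed cycle of $H'$ would thus be a directed cycle of $H$, so $H'$ is acyclic. For small $\delta>0$, the signed flow $q+\delta z$ is negative on the reversed edges and positive on all other edges of $H$. It defines a strictly positive $s$–$t$ flow on $H'$. By flow decomposition, $H'$ is a route system.

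Conversely, let $H'$ be a route system obtained from $H$ by reversing a set of edges that includes $H\setminus F$. Take a strictly positive flow of value $d$ on $H'$, and read it as a signed flow $q$ on $H$. Let $\pi$ be a topological numbering of $H'$. For $e=(u,v)\in H$, the ratio $(\pi_v-\pi_u)/q_e$ is positive. Let $a_e$ be this ratio on $F$, and half of it on $H\setminus F$. Choose the remaining slopes arbitrarily. For every $y\in P(H)$,
$$Aq\cdot y=d(\pi_t-\pi_s)+\frac12\sum_{e=(u,v)\in H\setminus F}(\pi_u-\pi_v)\,y_e.$$
All coefficients in the sum are positive, so $P(H)^{Aq}=P(F)$. For $x\in\operatorname{relint}P(F)$ and small $\varepsilon$, the flow $x+\varepsilon(x-q)$ is positive on all of $H$. Hence $q$ is a witness. □

Two observations help in applying the formula. First, $\operatorname{cyc}(H)-\operatorname{cyc}(F)$ is at most the number of edges in $H\setminus F$. Second, an edge can be reversed only if some simple undirected $s$–$t$ path traverses it backwards. A series-parallel network has no such edge, so we recover the optimality of full information. In Example 1 only the bridges qualify, and $\kappa(G_k)=k+1$.

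**Corollary 1.** *Let $D$ be a non-empty digraph. Obtain $G_D$ by adding vertices $s,t$ and the edges $(s,v)$ and $(v,t)$ for every vertex $v$ of $D$. Then $\kappa(G_D)-1$ is the maximum number of edges in an acyclic subgraph of $D$. In particular, computing the pooling number of a single-commodity network is NP-hard.*

*Proof.* Edges at $s$ or $t$ are never reversed. So $H\setminus F$ is an acyclic set of edges of $D$, which gives the upper bound. For the lower bound, let $F$ consist of all added edges, and obtain $H$ by adding an acyclic subgraph of $D$. Reversing that subgraph again yields a route system. The maximum acyclic subgraph problem is NP-hard (Karp 1972). □

A network can be far from series-parallel and still have a small pooling number.

**Example 2.** For $n\ge2$, take a directed path $u_1,\dots,u_n$, the edges $(s,u_1)$ and $(s,u_n)$, and all edges $(u_i,t)$. Together with an edge $st$, this graph would be a wheel. Reversing all $n-1$ path edges gives another route system. Nevertheless, $\kappa=2$.

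Indeed, $H\setminus F$ contains only path edges. Each of them other than $(u_{n-1},u_n)$ is the only edge entering its head, and so contributes a vertex outside $F$. Thus $\operatorname{cyc}(H)-\operatorname{cyc}(F)\le1$. Equality holds when $F$ consists of the paths $s,u_1,t$ and $s,u_n,t$, and $H$ adds the path from $u_1$ to $u_n$. ∎

## 5 Parallel Edges and Matroids

In a *matroid game*, each $\mathcal S_i$ is the set of bases of a matroid on $E$ with rank function $\operatorname{rk}_i$. Parallel edges are the case of rank one. We discard resources that lie in no strategy, and put
$$f(X)=\sum_i d_i\operatorname{rk}_i(X),\qquad x(X)=\sum_{e\in X}x_e.$$

The *components* are the classes of the finest partition $E_1,\dots,E_\gamma$ of $E$ with $\sum_jf(E_j)=f(E)$. For parallel edges, they are the connected components of the hypergraph formed by the sets $S_i$. The *height* $\rho$ is the greatest length of a chain $\emptyset=X_0\subset X_1\subset\dots\subset X_\rho\subseteq E$ along which $f$ increases strictly. Neither $\gamma$ nor $\rho$ depends on the demands.

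We use the following standard facts about base polytopes (Edmonds 1970, Fujishige 2005).

- **(M1)** $P=\{x: x(X)\le f(X)\text{ for all }X\subseteq E,\ x(E)=f(E)\}$. It has dimension $m-\gamma$ and satisfies $x(E_j)=f(E_j)$ for every component. For every ordering of $E$, the vector of successive increments of $f$ lies in $P$.
- **(M2)** Let $x$ lie in the relative interior of a face $F$, and call $X$ *tight* if $x(X)=f(X)$. Every maximal chain of tight sets has length $m-\dim F$.
- **(M3)** For a face $H$ and a vector $v$, the face $H^v$ consists of the points that simultaneously maximize $x(X)$ over $H$ for all sets $X=\{e:v_e<\alpha\}$, $\alpha\in\mathbb R$.

**Theorem 3.** *A matroid game with height $\rho$ and $\gamma$ components has pooling number $\rho-\gamma+1$.*

*Proof.* Let $(F,H)$ be reversible, with witness $q$ and $z=x+\varepsilon(x-q)\in\operatorname{relint}H$. Put
$$X=\{e:q_e<0\}=\{e:(Aq)_e<0\}.$$
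Since $x\in H^{Aq}$, (M3) gives $z(X)\le x(X)$. Hence $q(X)\ge x(X)\ge0$, which forces $X=\emptyset$.

Let $U$ be the support of $x$. For $e\notin U$ we have $z_e=-\varepsilon q_e\le0$. So $z$, and with it all of $H$, vanishes outside $U$. The $\gamma$ equations $y(E_j)=f(E_j)>0$ hold on $H$ and have disjoint supports. Therefore $\dim H\le|U|-\gamma$.

Every superset of $U$ is tight at $x$. Take a maximal chain of tight sets through $U$. It has $m-|U|$ steps above $U$. Below $U$, the value of $f$ increases strictly because $x$ is positive on $U$, so there are at most $\rho$ steps. By (M2), $\dim F\ge|U|-\rho$. Thus $\dim H-\dim F\le\rho-\gamma$.

For the converse, take a chain of length $\rho$ along which $f$ increases strictly. Replace each $X_j$ by its closure $\{e:f(X_j\cup\{e\})=f(X_j)\}$. This preserves the inclusions and the values of $f$. We still have $X_0=\emptyset$, and $X_\rho=E$ by maximality.

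Put $v_e=\min\{j:e\in X_j\}$ and $F=P^v$. Then $F$ consists of the points of $P$ at which all $X_j$ are tight, so $\dim F\le m-\rho$. For $e\in X_j\setminus X_{j-1}$, order $E$ by increasing $v$, with $e$ first in its class. The resulting vector of increments lies in $F$. It is positive at $e$ because $X_{j-1}$ is closed. Hence every $x\in\operatorname{relint}F$ is strictly positive.

Fix such an $x$ and a point $z\in\operatorname{relint}P$. For small $\delta>0$, the vector $q=x-\delta(z-x)$ is strictly positive. With slopes $a_e=v_e/q_e$, it is a witness for $(F,P)$. Since $P=P^{\mathbf 1}$, this pair is reversible, and $\dim P-\dim F\ge\rho-\gamma$. □

**Corollary 2.** *Parallel edges with $r$ commodities have pooling number at most $r$, and this is attained for every $r$. One commodity on a connected matroid has pooling number equal to the rank.*

*Proof.* On parallel edges, each strict increase of $f$ reaches a new commodity, so $\rho\le r$. For $S_i=\{e_1,\dots,e_i\}$ we have $\gamma=1$, and adding the edges in the order $e_r,\dots,e_1$ shows $\rho=r$. For one connected matroid, $\gamma=1$ and $\rho$ is the rank. □

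Thus immunity to Braess' paradox, which all matroid games have, places no bound on the number of states that must be pooled.

## 6 Computing Optimal Signaling Schemes

In this section the data are rational, $N$ is the input length, and the algorithm is given an integer $k\ge\kappa$. The number of states is unrestricted. The full proofs are in the appendix.

**Theorem 4.** *On parallel edges with pooling number at most $k$, an optimal signaling scheme can be computed in time $N^{O(k)}$. In particular, time $N^{O(r)}$ suffices for $r$ commodities.*

The pooling number enters twice. It restricts the posteriors to faces of $\Delta(\Theta)$ of dimension less than $k$. Through Theorem 3, it also bounds the number of distinct cost levels among commodities that interact. Together, these bounds give a short list of supports for the linear program of Griesbach et al. (2022).

**Theorem 5.** *On a single-commodity network with pooling number at most $k$, a $(1+\varepsilon)$-approximate signaling scheme can be computed in time $(N/\varepsilon)^{O(k)}$ for every $\varepsilon\in(0,1]$.*

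Here we use the standard approach of optimizing over a grid of posteriors. Lemma 1 shows that the gradient of $C$ is an electrical flow, which bounds the relative error on a geometric grid.

**Theorem 6.** *Assume ETH. There is no computable function $g$ for which an algorithm, given $k\ge\kappa$ and $\varepsilon\in(0,1]$, computes a $(1+\varepsilon)$-approximate scheme in time $g(k)\,(N/\varepsilon)^{o(k)}$. This holds both for parallel edges and for single-commodity networks. In particular, neither class has an exact algorithm with running time $g(k)\,N^{o(k)}$.*

In the reduction, the states are the vertices of a graph. Pooling gives a noticeable gain exactly when the graph contains a suitable clique.

## 7 Discussion

The optimality of full information is the first level of a hierarchy indexed by the pooling number. We have located every structure in this hierarchy, with combinatorial formulas for single-commodity networks and for matroid games. In these two classes, the principal can promise in advance that each announcement will leave at most $\kappa$ states possible. The promise costs nothing, whatever the demands, slopes, offsets and prior turn out to be.

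Our proofs use affine costs with state-independent slopes, and we make no claim for other costs. Theorem 1 covers multi-commodity networks, but we do not have a graph-theoretic description of their reversible pairs. We also leave open whether the approximation in Theorem 5 can be replaced by an exact algorithm, even for $\kappa=2$.

## References

- Bhaskar U, Cheng Y, Ko YK, Swamy C (2016) Hardness results for signaling in Bayesian zero-sum and network routing games. *Proc. EC*.
- Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S (2015) *Parameterized Algorithms*. Springer.
- de Fraysseix H, Ossona de Mendez P, Rosenstiehl P (1995) Bipolar orientations revisited. *Discrete Appl. Math.* 56.
- Duffin RJ (1965) Topology of series-parallel networks. *J. Math. Anal. Appl.* 10.
- Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
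- Fujishige S (2005) *Submodular Functions and Optimization*, 2nd ed. Elsevier.
- Fujishige S, Goemans MX, Harks T, Peis B, Zenklusen R (2017) Matroids are immune to Braess' paradox. *Math. Oper. Res.* 42.
- Griesbach SM, Hoefer M, Klimm M, Koglin T (2022) Public signals in network congestion games. arXiv:2205.09823.
- Griesbach SM, Hoefer M, Klimm M, Koglin T (2024) Information design for congestion games with unknown demand. *Proc. AAAI*. arXiv:2310.08314.
- Kamenica E, Gentzkow M (2011) Bayesian persuasion. *Amer. Econom. Rev.* 101.
- Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*.
- Kolotilin A, Corrao R, Wolitzky A (2023) Persuasion and matching: Optimal productive transport. arXiv:2311.02889.
- Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20.
- Lipnowski E, Mathevet L (2017) Simplifying Bayesian persuasion. Working paper.
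- Milchtaich I (2006) Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57.
- Rayo L, Segal I (2010) Optimal information disclosure. *J. Political Econom.* 118.
- Roughgarden T, Tardos É (2002) How bad is selfish routing? *J. ACM* 49.
- Scheel H, Scholtes S (2000) Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Oper. Res.* 25.
- Scholtes S, Stöhr M (2001) How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.* 26.
- Zhou C, Nguyen TH, Xu H (2022) Algorithmic information design in multi-player games: Possibility and limits in singleton congestion. *Proc. EC*. arXiv:2109.12445.

## Appendix: Deferred Proofs from Section 6

For Theorems 4 and 5, we may replace $k$ by $\min\{k,|\Theta|\}$ when enumerating sets of states.

### A.1 Proof of Theorem 4

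A *support vector* is a tuple $Q=(Q_i)_i$ with $\emptyset\ne Q_i\subseteq S_i$. A belief *admits* $Q$ if it has an equilibrium in which each commodity $i$ uses only $Q_i$, and all edges of $Q_i$ are cheapest in $S_i$.

**The linear program.** Given a list of support vectors, introduce for each $Q$ the variables $\varphi_{\theta,Q}\ge0$, $y_{e,i,Q}\ge0$ and $\tau_{i,Q}$, with $y_{e,i,Q}=0$ for $e\notin Q_i$. Following Griesbach et al. (2022), minimize $\sum_{Q,i}d_i\tau_{i,Q}$ subject to
$$\sum_Q\varphi_{\theta,Q}=\mu^*_\theta,\qquad\sum_e y_{e,i,Q}=d_i\sum_\theta\varphi_{\theta,Q},$$
$$a_e\sum_jy_{e,j,Q}+\sum_\theta\varphi_{\theta,Q}\,b_e^\theta\ \ge\ \tau_{i,Q}\qquad\text{for }e\in S_i,\text{ with equality for }e\in Q_i.$$

If $\sum_\theta\varphi_{\theta,Q}>0$, dividing the variables of $Q$ by this sum gives a posterior, an equilibrium for it, and the costs of the commodities. Otherwise all variables of $Q$ vanish. So every feasible solution yields a scheme whose cost is the objective value.

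Conversely, suppose that every posterior of a scheme admits a listed support vector. Scaling the equilibria by the signal probabilities, and adding those with the same support vector, gives a feasible solution of the same cost.

It therefore suffices to list $N^{O(k)}$ support vectors such that every belief on at most $k$ states admits one of them.

**Legal sequences.** Call a sequence of commodities *legal* if each has access to an edge that no earlier one can use. Adding these edges in reverse order increases $f$ at each step. Hence a legal sequence has length at most $\rho=\kappa+\gamma-1$.

Call a component *simple* if all its commodities have the same strategy set. Let $\gamma'$ be the number of other components, and let $I$ be the set of their commodities. A legal sequence in $I$ can be extended by one commodity from each simple component. So its length is at most $\kappa-1+\gamma'$. Each non-simple component has a legal sequence of length two, which gives $2\gamma'\le\kappa-1+\gamma'$. Thus all legal sequences in $I$ have length at most $2\kappa-2$.

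**Offset orderings.** Enumerate the sets $T$ of at most $k$ states. Subdivide $\Delta(T)$ by the hyperplanes $b_e(\mu)=b_{e'}(\mu)$. As the dimension is less than $k$, there are $N^{O(k)}$ closed cells. They can be listed in time $N^{O(k)}$ by inserting the hyperplanes one at a time and solving linear programs. Fix a cell, and fix an ordering of $E$ in which the offsets are non-decreasing throughout the cell.

**Simple components.** A simple component acts as one commodity with some demand $d$ on edges $e_1,\dots,e_p$, listed in the fixed order. Its cost per unit $\lambda$ solves $\sum_l\max\{\lambda-b_{e_l}(\mu),0\}/a_{e_l}=d$. Hence $b_{e_j}(\mu)-\lambda$ has the same sign as the affine function
$$g_j(\mu)=\sum_{l<j}\frac{b_{e_j}(\mu)-b_{e_l}(\mu)}{a_{e_l}}-d.$$
Subdivide the cell by the at most $m$ hyperplanes $g_j=0$ from all simple components. This gives $N^{O(k)}$ closed subcells. On each subcell, the edges with $g_j\le0$ throughout form a valid set $Q_i$ for all commodities of their component.

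**Other components.** Consider an equilibrium for a belief in the cell. Let $\lambda_1>\dots>\lambda_p$ be the distinct costs per unit paid by commodities in $I$. Let $U_j$ be the union of the sets $S_i$ of those paying at least $\lambda_j$, and put $U_0=\emptyset$.

Every edge of $U_j$ costs at least $\lambda_j$. So a commodity paying $\lambda_j$ uses only $U_j\setminus U_{j-1}$, and its level $j=j(i)$ is the least index with $S_i\subseteq U_j$. Moreover, only commodities of level $j$ use $U_j\setminus U_{j-1}$: those paying more have no access, and those paying less have cheaper edges.

It follows that the used edges of $U_j\setminus U_{j-1}$ cost exactly $\lambda_j$, and they are the edges of this set with offset below $\lambda_j$. They form a prefix $Y_j$ of $U_j\setminus U_{j-1}$ in the fixed order. The sets $Q_i=S_i\cap Y_{j(i)}$ are therefore valid.

To count the possibilities, list $I$ by level and delete each commodity that adds no new edge. The result is a legal sequence, and each $U_j$ is the union of the strategy sets in one of its prefixes. There are thus at most $(r+1)^{2k}2^{2k}$ chains $(U_j)_j$, each with at most $m^{2k}$ choices of $(Y_j)_j$. We enumerate all of them and discard those that do not define non-empty sets $Q_i$.

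Combining these choices with the subcells gives the required list in time $N^{O(k)}$. By Corollary 2, we may always take $k=r$. □

### A.2 Proof of Theorem 5

Let $B\ge1$ be an upper bound on all offsets. Since $\sum_ex_e\ge d$, every belief satisfies
$$C(\mu)\ge\sum_ea_ex_e^2\ge C_0:=\frac{d^2\min_ea_e}{m}.$$
Put $\delta=\varepsilon/(4m)$ and $\xi=\min\{1,\delta C_0/(kdB)\}$. Let $\Gamma$ consist of $0$, $1$, and all numbers $\xi(1+\delta)^j<1$ with integer $j\ge0$. The size of $\Gamma$ and the encoding lengths of its elements are polynomial in $N/\varepsilon$.

For a set $T$ of at most $k$ states, a *cell* is the subset of $\Delta(T)$ obtained by confining each coordinate to an interval between consecutive elements of $\Gamma$. Let $\mu$ and $\mu'$ lie in one cell, and put $\mu^\alpha=(1-\alpha)\mu+\alpha\mu'$ for $\alpha\in[0,1]$. Then $|\mu'_\theta-\mu_\theta|\le\delta\mu^\alpha_\theta+\xi$ for all $\theta\in T$. Consequently,
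$$|b_e(\mu')-b_e(\mu)|\le\delta\, b_e(\mu^\alpha)+k\xi B.\tag{3}$$

For non-negative offsets, the used edges of an equilibrium have positive cost and lie on shortest paths. So they form a route system. Hence the polyhedra $R_{P(F)}$ of Lemma 1, with $F$ a route system, cover the non-negative orthant.

On $R_{P(F)}$, the linear part of $C$ is the signed flow $p=p_{P(F)}$ of value $d$ on $F$ with minimum energy. This flow has no cycles, so $|p_e|\le d$. For non-negative $b\in R_{P(F)}$, every edge of $F$ lies on a shortest path, so $d\,b_e\le C(b)$ for $e\in F$. With (3), we obtain for all but finitely many $\alpha$
$$\Big|\frac{\mathrm d}{\mathrm d\alpha}C(\mu^\alpha)\Big|\le\sum_{e\in F}d\,\big(\delta\, b_e(\mu^\alpha)+k\xi B\big)\le2m\delta\,C(\mu^\alpha).$$
Integration gives $C(\mu')\le e^{\varepsilon/2}C(\mu)\le(1+\varepsilon)C(\mu)$.

Take an optimal $k$-pooling scheme and split each posterior into vertices of its cell. This increases the cost by a factor of at most $1+\varepsilon$. A vertex of a cell has all but at most one coordinate in $\Gamma$. So there are $(N/\varepsilon)^{O(k)}$ candidate posteriors in total.

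We evaluate $C$ at each candidate by convex quadratic programming over edge flows, which takes polynomial time (Kozlov, Tarasov and Khachiyan 1980). A linear program then finds the cheapest decomposition of $\mu^*$ into candidates. □

### A.3 Proof of Theorem 6

In Multicolored Clique, we are given a graph whose $n$ vertices are partitioned into classes $V_1,\dots,V_k$, where $k\ge2$. The question is whether some clique has a vertex in every class. Under ETH, this cannot be decided in time $g(k)\,n^{o(k)}$ for any computable $g$ (Cygan et al. 2015, Chapter 14).

We may assume that each vertex has a neighbor in every other class. Otherwise we delete it and repeat, and we answer no if a class becomes empty.

**The target function.** The states are the vertices, with the uniform prior. For a belief $\mu$, let $m_i=\mu(V_i)$. For $i<j$ and an edge $uv$ with $u\in V_i$ and $v\in V_j$, put
$$\ell_{uv}(\mu)=m_i+m_j-\mu_u-\mu_v.$$
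This is the expectation of an offset with values in $\{0,1\}$. Define
$$\Lambda(\mu)=2\sum_{i<j}\ \min_{uv\text{ between }V_i\text{ and }V_j}\ell_{uv}(\mu)\ -\ \min_im_i.$$

Suppose that a multicolored clique exists. Pool its $k$ vertices into one signal and reveal all other states. We have $\Lambda=-1/k$ at the pooled posterior, and $\Lambda=0$ at each point mass by our assumption on neighbors. The expectation of $\Lambda$ is thus $-1/n$.

Suppose that no such clique exists. For any belief $\mu$, let $u_i$ be a most likely vertex of $V_i$. Some pair $u_i,u_j$ is not adjacent. Every edge $uv$ between $V_i$ and $V_j$ then has $u\ne u_i$ or $v\ne u_j$. Accordingly, $\mu_u\le m_i/2$ or $\mu_v\le m_j/2$. Hence $\ell_{uv}(\mu)\ge\frac12\min_lm_l$ for all these edges, and $\Lambda(\mu)\ge0$.

We now realize $\Lambda$ in both classes of games, up to scaling, a constant and a small error. Put $\eta=1/(8k^2n)$. For each pair $i<j$, form a *bundle* of parallel links, with one link of cost $\eta x+\ell_{uv}(\mu)$ for each edge $uv$ between $V_i$ and $V_j$. When a bundle carries demand $d$, its cost per unit exceeds its least offset by at most $d\eta$.

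**Single-commodity networks.** Take the network $G_k$ of Example 1 with bridge offsets $\beta_i=m_i/2$. Put it in series with all bundles, and route one unit of flow. By (1),
$$|2C(\mu)-4-\Lambda(\mu)|\le2k^2\eta=\frac1{4n}.$$
Only the $k$ bridges can be reversed, so $\kappa\le k+1$ by Theorem 2.

**Parallel edges.** Give each bundle its own commodity of demand $2$. Add links $e_0,\dots,e_k$ and commodities $0,\dots,k$ of demand $1$, where $S_0=\{e_0\}$ and $S_i=\{e_0,e_i\}$ for $i\ge1$. Link $e_0$ costs $x$. Link $e_i$ costs $\eta x+\beta_i$ with $\beta_i=2-m_i\in[1,2]$.

Let $\lambda_0$ be the equilibrium cost of $e_0$. If $\lambda_0<\beta_i$ for some $i$, then commodity $i$ uses only $e_0$. This gives $\lambda_0\ge2$, a contradiction. If $\lambda_0>\max_i\beta_i+\eta$, then only commodity $0$ uses $e_0$. This gives $\lambda_0=1$, again a contradiction.

Therefore commodity $0$ pays between $\max_i\beta_i$ and $\max_i\beta_i+\eta$, and commodity $i\ge1$ pays between $\beta_i$ and $\beta_i+\eta$. Since $\sum_i\beta_i=2k-1$ and $\max_i\beta_i=2-\min_im_i$, we obtain
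$$|C(\mu)-(2k+1)-\Lambda(\mu)|\le\Big(k+1+4\tbinom k2\Big)\eta\le\frac1{4n}.$$
There are $k+1+\binom k2$ commodities and $1+\binom k2$ components. So $\kappa\le k+1$ by Theorem 3.

**The gap.** In the first construction, double all costs and put $K=4$. In the second, put $K=2k+1$. If a multicolored clique exists, the optimal cost is at most $K-\frac3{4n}$. Otherwise, every scheme costs at least $K-\frac1{4n}$.

A $(1+\varepsilon)$-approximate scheme with $\varepsilon=1/(2n(2k+1))$ distinguishes the two cases, and its cost can be evaluated in polynomial time. Both $N$ and $1/\varepsilon$ are polynomial in $n$, and the pooling number is at most $k+1$. An algorithm as in the theorem would therefore decide Multicolored Clique in time $g'(k)\,n^{o(k)}$ for a computable function $g'$, contradicting ETH. □
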